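# Approximating Gaussian Semi-Discrete Optimal Transport in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider quadratic-cost optimal transport from the standard Gaussian on $\mathbb R^d$ to $k$ weighted points in a ball of radius $R_Y$. Stochastic gradient descent (SGD) with hard assignments spends order $kd$ operations per sample, and it can need order $k$ samples even for coarse accuracy. For every fixed $c<1/2$, we give a randomized algorithm with expected dual-energy error $O(R_Y(\log k)^{-c})$ that uses $O(kd\log^5k)+k^{1+o(1)}$ real-arithmetic operations. The target locations, their masses and the dimension are arbitrary. The algorithm also estimates the transport cost and pairs each target with a source sample, approximately according to a nearly optimal coupling.

The main step bounds all $k$ softened cell masses from above, losing a factor $k^{o(1)}$ in their sum, without comparing each sample with each target. Every target steers its own sample through a shared random codebook and competes only with targets that choose the same codewords. The result is asymptotic in $k$ and does not cover higher accuracy.

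## 1 Introduction

Semi-discrete optimal transport (OT) is determined by one potential per target. In high dimension these potentials are fitted by sampling the source and finding the Laguerre cell of each sample. Finding a cell takes a scan of all $k$ targets, and about $k$ samples are needed before most targets have been seen. The resulting cost, $k^2d$, is a serious obstacle when the targets form a dataset.

We show that for a Gaussian source, and any fixed additive accuracy relative to the target radius, the cost is almost linear in the input size $kd$.

**Geometric and learning background.** Solvers that construct the cells reach high accuracy in low dimension (Kitagawa et al., 2019). The bound of Agarwal et al. (2024), for instance, grows as $k^{O(d)}$. Flow matching instead requires transport from a Gaussian to a large high-dimensional dataset (Mousavi-Hosseini et al., 2026).

For earth mover's distance between two sets of $k$ points in high dimension, Andoni & Zhang (2023) obtain a $(1+\varepsilon)$-approximation in time $k^{2-\Omega(\varepsilon^2)}$. Beretta et al. (2025) improve this to $k^{2-\widetilde\Omega(\varepsilon^{1/3})}$. Both exponents tend to two as $\varepsilon\to0$. Menet et al. (2025) approximate Gaussian argmax probabilities in almost-linear time by treating the scores as independent. We know of no earlier almost-linear algorithm for our problem with arbitrary targets.

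**Stochastic optimization and the number of targets.** Genevay et al. (2016) applied SGD to the semi-dual, and Genans et al. (2025) proved an $O(1/T)$ energy rate after $T$ steps. Our starting point is Anonymous (2026), which makes the constants explicit for bounded densities on compact convex domains. There, a batch of size $B$ costs $O(Bkd)$ and the sampling term scales as $1/(\nu_{\min}BT)$. The resulting operation count is at least quadratic in $k$. Proposition 2.2 shows, for a Gaussian source, that no step-size rule removes this cost.

We keep the dual energy as the error measure and change how batches are made. Samples are grown as the leaves of a branching Gaussian walk. Each node stores the targets that could still win below it, so lists shrink as nodes multiply. This raises two difficulties. The lists must be pruned without solving the original problem at every node. Also, different targets need different branching schedules, although they all compete for the same source mass.

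**Contributions.** For a standard Gaussian source and quadratic cost, we prove the following.

- **An almost-linear algorithm.** For fixed $c<1/2$, expected energy error $O(R_Y(\log k)^{-c})$ takes $O(kd\log^5k)+k^{1+o(1)}$ operations (Theorem 3.1).
- **Simultaneous bounds on cell masses.** After a dimension reduction, $k^{1+o(1)}$ operations give upper bounds on all softened cell masses whose sum is $k^{o(1)}$ (Theorem 4.1). This resolves the pruning difficulty.
- **Convergence with separately grown trees.** One polynomial multiplier of degree $o(\log k)$ accounts for the competition between branching schedules (Theorem 3.2).

Several ingredients have precedents. Trees of Gaussian filters appear in near-neighbor search (Andoni et al., 2017), and gradually revealing a Gaussian is the idea of stochastic localization (Eldan, 2013). Section 4.1 uses channel simulation, a variational formula and nested stochastic approximation, with credits given there.

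Section 2 fixes the setting. Section 3 states the main theorem and derives convergence from three conditions on a batch. Section 4 constructs such batches. The remaining proofs are in Appendix A.

## 2 Semi-discrete optimal transport

**Assumption 2.1.** The source is $\mu=N(0,I_d)$. There are $k\ge2$ targets $y_j$ with $\|y_j\|\le R_Y$ and masses $\nu_j>0$ summing to one. Targets may coincide. Real arithmetic, comparisons, rounding, $\exp$, $\log$, square roots, and scalar uniform or Gaussian draws have unit cost.

**The dual energy.** Define
$$E(h)=\int\phi_h\,d\mu-\sum_j\nu_jh_j,\qquad \phi_h(x)=\max_j\{\langle x,y_j\rangle+h_j\},\qquad E^*=\inf_hE(h).$$
Translating all targets leaves $E$ unchanged, so the center of the ball is immaterial.

For a measure $\pi$ on $\mathbb R^d\times[k]$, put $\operatorname{Cor}(\pi)=\int\langle x,y_j\rangle\,d\pi$. By Kantorovich duality, $E^*$ is the maximum of $\operatorname{Cor}(\pi)$ over couplings of $\mu$ and $\nu$. The optimal cost for $\frac12\|x-y\|^2$ is therefore
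$$\mathrm{OT}=\tfrac12\Big(d+\sum_j\nu_j\|y_j\|^2\Big)-E^*,\qquad 0\le E^*\le R_Y\sqrt{2\log k}.\tag{1}$$

**Gaussian tools.** Throughout, $G$ is a standard Gaussian vector and $Q_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,G)$. The operator $Q_\rho$ multiplies Hermite polynomials of degree $i$ by $\rho^i$. We use four classical facts (Bakry et al., 2014; Prékopa, 1973).

- *Poincaré:* $\operatorname{Var}f(G)\le\mathbb E\|\nabla f(G)\|^2$.
- *Hypercontractivity:* $\|Q_{\sqrt\eta}f\|_{L^2(\mu)}\le\|f\|_{L^{1+\eta}(\mu)}$ for $0\le\eta\le1$.
- *Log-Sobolev:* if $m'\propto e^{-f}\mu$ with $f$ convex, then $\mathrm{KL}(m\|m')\le\frac12\int\|\nabla\log(dm/dm')\|^2dm$.
- *Prékopa:* Gaussian convolution preserves log-concavity.

**An example for SGD.**

**Proposition 2.2.** *For $k$ divisible by four, there are $k$ distinct unit vectors with equal masses such that every $h$ that is constant on $3k/4$ coordinates satisfies $E(h)-E^*\ge(\frac14-o(1))\sqrt{2\log k}$.*

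On this instance, both zero and Voronoi initializations are constant. Coordinates that receive no sample remain equal under hard-assignment SGD, clipping, centering and averaging. Such a method needs more than $k/4$ samples to reach bounded error, whatever its step sizes.

## 3 The algorithm and its convergence

**Theorem 3.1 (Almost-linear time).** *Fix $c\in(0,1/2)$ and put $\alpha=(1-2c)/5$. Under Assumption 2.1, a randomized algorithm uses*
$$O(kd\log^5k)+k\exp\!\big(O((\log k)^{1-\alpha}\log\log(3k))\big)$$
*operations and returns the following.*

1. *A potential $h$ with $\mathbb E[E(h)-E^*]\le CR_Y(\log k)^{-c}$.*
2. *A number $\widehat{\mathrm{OT}}$ with $\mathbb E|\widehat{\mathrm{OT}}-\mathrm{OT}|\le CR_Y(\log k)^{-c}$.*
3. *Vectors $X_1,\dots,X_k\in\mathbb R^d$ such that, for an independent $J\sim\nu$, the law of $(X_J,J)$ is within total variation $C/\log k$ of a coupling of $\mu$ and $\nu$ with cost at most $\mathrm{OT}+CR_Y(\log k)^{-c}$.*

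*All constants depend only on $c$. The law in part 3 includes the randomness of the algorithm.*

### 3.1 Conditions and algorithm

Write $L=\log k$. Appendix A.5 reduces the theorem to *normalized* instances, in which $k$ is a sufficiently large power of two, $\nu_j=1/k$, $\|y_j\|\le1/2$ and $d\le2L^5$. We assume this for the rest of Sections 3 and 4. Set
$$\eta=L^{-\alpha},\quad r=\Big\lceil\frac{5\log L}{\eta}\Big\rceil,\quad M=(2L)^{r+1},\quad D=\lceil\eta L\rceil,\quad\rho=1-\frac{\log(ML)}{D}.$$
Since $\log M=O(\eta^{-1}\log^2L)$,
$$M\rho^D\le1/L,\qquad(1-\rho)\sqrt{2L}=O(L^{2\alpha-1/2}\log^2L)=O(L^{-c}).\tag{2}$$

Call a quantity *moderate* if it is at most $\exp(C\eta L\log L)$ for a constant $C$ depending only on $c$. Moderate quantities are $k^{o(1)}$, and a product of boundedly many of them is moderate.

Let $\mathcal P$ be the polynomials on $\mathbb R^d$ of degree at most $D$, with the $L^2(\mu)$ norm, stored in the Hermite basis. Both $M$ and $\dim\mathcal P\le(d+1)^D$ are moderate. The algorithm works on
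$$\mathcal R=[-L,L]^k\times\{P\in\mathcal P:\|P\|\le L\},\qquad\|(h,P)\|^2=\tfrac1k\textstyle\sum_jh_j^2+\|P\|^2 .$$
Define the scores $S_j^h(x)=\rho\langle x,y_j\rangle+h_j$. A finite measure $\Xi$ on $\mathbb R^d\times[k]$ gives an affine function on $\mathcal R$,
$$\Lambda_\Xi(h,P)=\int P\,d\mu-\frac1k\sum_jh_j+\int\big(S^h_j(x)-P(x)\big)\,d\Xi(x,j).$$
Here $h$ is a multiplier for the target marginal of $\Xi$, and $P$ is a multiplier for its low-degree source moments.

A *batch rule* takes $(h,P)\in\mathcal R$ and returns a random $g\in\mathbb R^k$ and a random measure $\Xi$ made of atoms of mass $1/k$. We require three conditions for every input.

(A1) **Source domination.** $\mathbb E\,\Xi(\,\cdot\times[k])\le M\mu$.

(A2) **Bounded load.** Each target belongs to at most $K_0$ atoms, where $K_0\ge1$ is moderate.

(A3) **Large scores.** $\mathbb E\Lambda_\Xi(h,P)\ge\mathbb E[E(g)]-\delta$.

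Put $H=K_0^2+2+2K_0M\dim\mathcal P$, which is moderate.

> **Algorithm 1: SGD with a polynomial multiplier**
>
> 1. Set $(h_1,P_1)=(0,0)$ and $T=\lceil2L^4H\rceil$.
> 2. For $t=1,\dots,T$, obtain $(g_t,\Xi_t)$ from the batch rule at $(h_t,P_t)$. Let $(h_{t+1},P_{t+1})$ be the projection onto $\mathcal R$ of $(h_t,P_t)-(LH)^{-1}\nabla\Lambda_{\Xi_t}$.
> 3. Return $\bar g=T^{-1}\sum_tg_t$ and $\widehat\pi=T^{-1}\sum_t\Xi_t$.

### 3.2 Convergence

The two marginal errors of $\widehat\pi$ are
$$e_1=\sum_j\big|\widehat\pi(\mathbb R^d\times\{j\})-1/k\big|,\qquad e_2=\sup_{P\in\mathcal P,\ \|P\|\le1}\Big|\int P\,d\widehat\pi-\int P\,d\mu\Big|.$$

**Theorem 3.2.** *On a normalized instance, assume (A1)–(A3). Then*
$$\mathbb E[E(\bar g)-E^*]+\tfrac L2\,\mathbb E[e_1+e_2]\le\delta+3/L,\qquad\rho\,\mathbb E\operatorname{Cor}(\widehat\pi)\ge E^*-\delta-1/L.$$

*Proof.* The $h$-gradient of $\Lambda_\Xi$ has entries $k\,\Xi(\mathbb R^d\times\{j\})-1$, so its squared norm is at most $K_0^2$. The $P$-gradient is $1-\int\mathrm{ev}_x\,d\Xi$, where $\mathrm{ev}_x\in\mathcal P$ represents evaluation at $x$. We have $\int\|\mathrm{ev}_x\|^2d\mu=\dim\mathcal P$, and $\Xi$ has mass at most $K_0$. Cauchy–Schwarz and (A1) give $\mathbb E\|\nabla\Lambda_\Xi\|^2\le H$.

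Expanding squared distances and telescoping gives the usual pathwise regret bound (Zinkevich, 2003):
$$\frac1T\sum_t\Lambda_{\Xi_t}(h_t,P_t)-\min_{\mathcal R}\Lambda_{\widehat\pi}\le\frac{L^3H}{T}+\frac1{2LHT}\sum_t\|\nabla\Lambda_{\Xi_t}\|^2 .$$
The right side has expectation at most $1/L$. By (A3) and convexity,
$$\mathbb E[E(\bar g)]\le\mathbb E\min_{\mathcal R}\Lambda_{\widehat\pi}+\delta+1/L.\tag{3}$$
Evaluating $\Lambda_{\widehat\pi}$ at $(0,0)$ proves the second claim.

Lemma A.1 provides $h^\circ\in[-2\sqrt L,0]^k$ with $E(h^\circ)\le E^*+1/k$. Let $P^\circ$ be the orthogonal projection of $Q_\rho\phi_{h^\circ}$ onto $\mathcal P$. It has the same mean as $\phi_{h^\circ}$. Poincaré's inequality gives $\|P^\circ\|\le L/2$ and $\|Q_\rho\phi_{h^\circ}-P^\circ\|\le\rho^D$.

Applying $Q_\rho$ to the inequality $\langle x,y_j\rangle+h_j^\circ\le\phi_{h^\circ}(x)$ gives $S_j^{h^\circ}\le Q_\rho\phi_{h^\circ}$ everywhere. Hence (A1) and (2) imply
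$$\mathbb E\Lambda_{\widehat\pi}(h^\circ,P^\circ)\le E(h^\circ)+M\rho^D\le E^*+2/L.$$
Finally, $(h^\circ,P^\circ)+\frac12\mathcal R\subseteq\mathcal R$, so
$$\min_{\mathcal R}\Lambda_{\widehat\pi}\le\Lambda_{\widehat\pi}(h^\circ,P^\circ)-\tfrac L2(e_1+e_2).$$
Substituting into (3) proves the first claim. □

## 4 Constructing the batches

We now construct a batch rule whose cost is $k$ times a moderate factor. Put $\beta=L^2$, $\zeta=L^{-6}$, and
$$\tau_\ell=\frac{(1-\eta)^\ell}{1-(1-\eta)^r}\quad(0\le\ell\le r),\qquad\sigma_\ell^2=\tau_{\ell-1}-\tau_\ell=\eta\tau_{\ell-1}\quad(1\le\ell\le r).$$
Then $\sum_\ell\sigma_\ell^2=1$, $\tau_0\le2$ and $\tau_r\le\beta^{-2}$. For a potential $h$, a list $A\subseteq[k]$ and $j\in A$, define the softened cell and its conditional masses by
$$s_j^A(x)=\frac{e^{\beta S_j^h(x)}}{\sum_{i\in A}e^{\beta S_i^h(x)}},\qquad p^A_{j,\ell}(z)=\mathbb E\,s^A_j(z+\sqrt{\tau_\ell}\,G).$$
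We omit the superscript when $A=[k]$. The function $-\log s_j^A$ is nonnegative, convex and $\beta$-Lipschitz. Removing other targets from $A$ can only increase $s_j^A$.

### 4.1 Upper bounds on all cell masses

**Theorem 4.1 (Mass majorant).** *There is a moderate $K$ with the following property on normalized instances. Given any $h$, nonempty $A$, level $\ell$ and point $z$, one can compute $q\in[0,1]^A$ with $\sum_jq_j\le1$ in $K|A|$ operations such that, with probability at least $1-k^{-3}$,*
$$p^A_{j,\ell}(z)\le Kq_j\qquad\text{for every }j\in A.$$

The proof treats $-\log p^A_{j,\ell}$ as the cost of steering a Gaussian walk into cell $j$. For fixed $j$, define the convex functions
$$U_r=-\log s_j^A,\qquad U_{\ell-1}(z)=\min_u\Big\{\tfrac12\|u\|^2+\mathbb EU_\ell\big(z+\sigma_\ell(u+G)\big)\Big\}.\tag{4}$$
With continuously adjusted drift, such a control problem represents a log-partition function exactly (Boué & Dupuis, 1998). The next lemma shows that $r$ adjustments lose little, with no dependence on dimension. Its use of log-Sobolev and Poincaré inequalities follows the mean-field argument of Lacker et al. (2024).

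**Lemma 4.2 (Few changes of drift).** *For all $\ell$ and $z$,*
$$U_\ell(z)\le(1+C\eta\log L)\log\big(1/p^A_{j,\ell}(z)\big)+\tfrac12 .$$

A drift $u$ can in turn be realized by naming a vector in a shared codebook, using about $\|u\|^2/2$ nats. This is channel simulation (Harsha et al., 2010; Li & El Gamal, 2018). To make it fast, we split the Gaussian into summands, as do Flamich et al. (2020).

**Lemma 4.3 (Shared codebook).** *There are countably many codewords $\mathbf i$, deterministic weights with $\sum_{\mathbf i}w(\mathbf i)\le1$, and a random codebook $(G_{\mathbf i})$ with the following property. For any $u$ with $\|u\|\le\beta$, chosen independently of the codebook, a randomized rule selects $\mathbf i$ such that*
$$G_{\mathbf i}\sim N(u,I_d),\qquad\mathbb E\log\frac1{w(\mathbf i)}\le(1+C\eta)\frac{\|u\|^2}2+\frac C\eta .$$
*The selection time, counted as zero on an exceptional event of probability at most $k^{-4}$, has moderate expectation.*

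In Algorithm 2, every target solves its own problem (4) by nested stochastic approximation, in the spirit of Lan & Zhou (2021). Each target has a position $z_j$ and an *address*, which is its sequence of selected codewords. The weight of an address is the product of its codeword weights. Initially $z_j=z$ and all addresses are empty, so targets with equal addresses always have equal positions. Let $N=\lceil L^5\rceil$.

> **Algorithm 2: Probe$(\ell)$**, returning $(a_j,b_j,q_j)$ for all $j\in A$
>
> **If $\ell=r$:** group the targets by address. For $j$ in a group $A'$, return
> $$a_j=-\log s_j^{A'}(z_j),\qquad b_j=-\nabla\log s_j^{A'}(z_j),\qquad q_j=w(\text{address of }j)\,s_j^{A'}(z_j).$$
>
> **If $\ell<r$:** set $u_{j,1}=0$. For $t=1,\dots,N$:
> 1. Draw one fresh codebook. Each $j$ selects a codeword $\mathbf i_j$ for its drift $u_{j,t}$.
> 2. Call Probe$(\ell+1)$ with positions $z_j+\sigma_{\ell+1}G_{\mathbf i_j}$ and addresses extended by $\mathbf i_j$. Denote its output by $(a_{j,t},b_{j,t},q_{j,t})$.
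> 3. Set $u_{j,t+1}=-\sigma_{\ell+1}\,t^{-1}\sum_{t'\le t}b_{j,t'}$.
>
> Return the average over $t$ of $\big(a_{j,t}+\frac12\|u_{j,t}\|^2,\ b_{j,t},\ q_{j,t}\big)$.

A terminal call evaluates only one score per target. The groups depend on all the other targets in a complicated way, but the analysis needs no information about them. Any group supplies an affine minorant of $U_r$, and a regret bound holds against arbitrary minorants.

**Lemma 4.4 (Missing competitors are harmless).** *The output of Probe$(\ell)$, started at $z$, satisfies $\sum_jq_j\le1$ and $\mathbb Ea_j\le U_\ell(z)+1$ for every $j\in A$.*

Lemmas 4.2–4.4 are proved in Appendices A.2–A.4.

*Proof of Theorem 4.1.* Fix $j$ with $p^A_{j,\ell}(z)\ge1/|A|$, and put $V=\log(1/p^A_{j,\ell}(z))\le L$.

The value $a_j$ is an average over terminal calls of $-\log s_j^{A'}$ plus the drift costs leading to that call. By Jensen's inequality, $\log(1/q_j)$ is at most the same average with each drift cost replaced by $\log(1/w(\mathbf i))$. The three lemmas give
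$$\mathbb E\log(1/q_j)\le(1+C\eta)\,\mathbb Ea_j+Cr/\eta\le V+\Delta,\qquad\Delta=C'\eta L\log L\le L.$$
By Markov's inequality, $q_j\ge e^{-V-\Delta-1}$ with probability at least $1/(3L)$.

A run has at most $N^r$ terminal calls, which is a moderate number, and makes at most $2N^r|A|\le k^2$ selections. Grouping is done by sorting. By Lemma 4.3 and Markov's inequality, we may abort the run after a moderate multiple of $|A|$ operations, with abort probability at most $1/(6L)$. An aborted run returns zero.

Perform $\lceil24L^2\rceil$ independent runs. With probability at least $1-k^{-3}$, every such $j$ succeeds in some run. Return half the average output plus half the uniform distribution on $A$. The uniform part covers all $j$ with $p^A_{j,\ell}(z)<1/|A|$. □

### 4.2 Reducing heavy cells

Condition (A2) requires that a few cells do not hold most of the mass. We arrange this by temporarily lowering a small set of potentials. Write $p_j(g)$ for $p_{j,0}(0)$ at the potential $g$.

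**Lemma 4.5.** *There is a moderate $K_1$ such that, given $h\in[-L,L]^k$, a moderate multiple of $k$ operations produces a random $g\le h$ with*
$$\frac1k\sum_j(h_j-g_j)\le\zeta,\qquad\mathbb E\sum_jp_j(g)\,\mathbf 1\{p_j(g)>K_1/k\}\le2\zeta.$$

*Proof.* Put $N_0=\lceil6\beta L/\zeta\rceil$, $K_1=KN_0/\zeta$ and $g^0=h$. For $0\le i<N_0$, apply Theorem 4.1 at $g^i$ and set
$$F_i=\{j:q_j>K_1/(Kk)\},\qquad g^{i+1}=g^i-\beta^{-1}\mathbf 1_{F_i}.$$
Since $|F_i|\le Kk/K_1$, every $g^i$ satisfies the first claim.

Consider $\Psi(g)=\beta^{-1}\mathbb E\log\sum_je^{\beta S_j^g(\sqrt{\tau_0}G)}$. Step $i$ multiplies the sum by $1-(1-e^{-1})\sum_{j\in F_i}s_j$, so it decreases $\Psi$ by at least $(2\beta)^{-1}\sum_{j\in F_i}p_j(g^i)$. Also $\Psi(h)\le L+2\sqrt L+1$ and $\Psi(g^{N_0})\ge k^{-1}\sum_jg_j^{N_0}\ge-L-\zeta$. Therefore
$$\sum_{i<N_0}\sum_{j\in F_i}p_j(g^i)\le6\beta L.$$
Return $g^i$ for a uniformly random $i<N_0$. Except with probability $k^{-3}$, the set $F_i$ contains every $j$ with $p_j(g^i)>K_1/k$. □

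### 4.3 Verifying the batch conditions

Put $B=k^{2\eta}/\zeta$ and $K_2=2K(K_1+r)M^2/\zeta^3$. Both are moderate. A *profile* is a sequence of powers of two
$$1\le n_0\le n_1\le\dots\le n_r\le k,\qquad n_0\le2K_1,\qquad n_\ell\le2Bn_{\ell-1}.$$
There are at most $M$ profiles.

> **Algorithm 3: the batch rule at $(h,P)$**
>
> Obtain $g$ from Lemma 4.5, and use this potential below. For every profile:
> 1. Place $n_0$ roots at the origin. Give each node at level $\ell-1$ exactly $n_\ell/n_{\ell-1}$ children, displaced from it by independent $N(0,\sigma_\ell^2I_d)$ vectors. Write $z_v$ for the position of node $v$.
> 2. Give each root the list $[k]$. At a node $v$ of level $\ell\ge1$, apply Theorem 4.1 to $(\ell,z_v)$ and the parent's list, if it is nonempty. Keep the targets with $q_j\ge\zeta n_\ell/(2Kk)$.
> 3. Delete every target that appears in more than $K_2$ leaf lists of this profile.
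> 4. At each leaf $v$, consider the listed targets with $S^g_j(z_v)>P(z_v)$. Select the $k/n_r$ with highest scores, or all of them if there are fewer. For each, add mass $1/k$ at $(z_v,j)$ to $\Xi$.
>
> Return $(g,\Xi)$.

**Theorem 4.6.** *On a normalized instance, Algorithm 3 uses a moderate multiple of $k$ operations and satisfies (A1)–(A3) with $\delta=O(L^{-c})$.*

*Proof.* **Cost, (A1) and (A2).** A list at level $\ell\ge1$ has at most $2Kk/(\zeta n_\ell)$ entries. For one profile, the lists passed to Theorem 4.1 thus have total length at most $4BK_1k$ at level one, and at most $4BKk/\zeta$ at each later level. Evaluating $P$ has moderate cost per leaf. This proves the operation count.

Each leaf position has law $\mu$ and receives mass at most $1/n_r$, which gives (A1). Step 3 gives (A2) with $K_0=MK_2$.

To prove (A3), we show that step 4 could reproduce almost all of the softened assignment at $g$. Condition on $g$.

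**Typical paths have a profile.** Let $Z_0=0,Z_1,\dots,Z_r$ be the Gaussian walk along one branch, and put $m_{j,\ell}=p_{j,\ell}(Z_\ell)$. Draw a label $J$ with probabilities $m_{j,r}$. Then $m_{j,\ell}=\mathbb P(J=j\mid Z_0,\dots,Z_\ell)$. Call a pair consisting of a path and a label $j$ *good* if $m_{j,0}\le K_1/k$ and, for $1\le\ell\le r$,
$$m_{j,\ell}\le Bm_{j,\ell-1},\qquad m_{j,\ell}\ge\zeta\max\{1/k,m_{j,0},\dots,m_{j,\ell}\}.\tag{5}$$

Hypercontractivity and $0\le s_j\le1$ give $\mathbb E[m_{j,\ell}^2\mid Z_{\ell-1}]\le m_{j,\ell-1}^{2/(1+\eta)}$. Hence
$$\mathbb E\frac{m_{J,\ell}}{m_{J,\ell-1}}\le\mathbb E\sum_jm_{j,\ell-1}^{(1-\eta)/(1+\eta)}\le k^{2\eta}.$$
Moreover, $\mathbb E[1/(km_{J,\ell})]=1$ and $\mathbb E[m_{J,\ell'}/m_{J,\ell}]=1$ for $\ell'\le\ell$. By Markov's inequality, (5) fails with probability $O(r^2\zeta)$. By Lemma 4.5, the condition on $m_{J,0}$ fails with probability at most $2\zeta$ on average over $g$.

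Assign to a good pair the sequence in which $n_\ell$ is the least power of two that is at least $\max\{1,km_{j,0},\dots,km_{j,\ell}\}$. This is a profile, and
$$\frac{\zeta n_\ell}{2k}\le m_{j,\ell}\le\frac{n_\ell}k\qquad(1\le\ell\le r).\tag{6}$$

For a leaf $v$ grown with profile $n$, set $\omega_{v,j}=p_{j,r}(z_v)/n_r$ if its path and $j$ form a good pair with assigned profile $n$. Otherwise set $\omega_{v,j}=0$. Place mass $\omega_{v,j}$ at $(z_v,j)$ and sum over all leaves of all profiles. The expectation of this measure is exactly the law of $(Z_r,J)$ restricted to the good event. These weights are used only in the analysis.

**Pruning loses little weight.** Suppose $\omega_{v,j}>0$. Restricting the competitors increases cell masses, so (6) shows that $j$ survives step 2 unless one of the $r$ calls along the path fails. Conditionally on all node positions, this has probability at most $rk^{-3}$.

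For step 3, fix a profile and write $W_j=\sum_v\omega_{v,j}$. Let two leaves $v,v'$ have their last common ancestor at level $\ell$, taking $\ell=0$ if their roots differ. Given the path to $v$, the expectation of $\omega_{v',j}$ is at most $m_{j,\ell}/n_r$. There are at most $n_r/n_\ell$ such $v'$ for $\ell\ge1$, and at most $n_r$ for $\ell=0$. When $\omega_{v,j}>0$, we may use (6) and $m_{j,0}\le K_1/k$. This gives
$$\mathbb E\sum_jW_j^2\le\frac{K_1+r}k\,\mathbb E\sum_jW_j\le\frac{K_1+r}k .$$
Step 3 deletes at most $2Kk/(\zeta K_2)$ targets. By Cauchy–Schwarz, their expected total weight is at most $\zeta/M$, however they depend on the tree.

Let $\pi_g$ be the conditional expectation, given $g$, of the measure formed by all surviving weights. Its source marginal is at most $\mu$. Its total mass is $1-\epsilon_g$, where $\mathbb E\epsilon_g=O(r^2\zeta)$.

**Comparing scores.** By (6), $\omega_{v,j}\le1/k$, and clearly $\sum_j\omega_{v,j}\le1/n_r$. Step 4 maximizes the weighted sum of $S_j^g-P$ over nonnegative weights on the leaf list with exactly these constraints. Thus
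$$\mathbb E\Big[\int(S_j^g-P)\,d\Xi\ \Big|\ g\Big]\ge\int(S_j^g-P)\,d\pi_g.$$

Put $\psi=\max_jS_j^g$. Concavity and the Lipschitz bound for $\log s^A_j$ give
$$p^A_{j,r}(z)\le e^{\tau_r\beta^2/2}s^A_j(z)\le e^{1/2}s^A_j(z).\tag{7}$$
A good pair therefore has $s_j(Z_r)\ge k^{-2}$, and so $S_j^g(Z_r)\ge\psi(Z_r)-2/L$. The mean of $\psi$ lies between $-L-\zeta$ and $L+\sqrt{2L}$, and its variance is at most one. Hence $\|\psi-P\|\le3L$, and Cauchy–Schwarz yields
$$\int(S_j^g-P)\,d\pi_g\ge\int(\psi-P)\,d\mu-\frac2L-3L\sqrt{\epsilon_g}.$$

Finally, $\int\psi\,d\mu\ge\int\phi_g\,d\mu-(1-\rho)\sqrt{2L}$. Lemma 4.5 gives $\Lambda_\Xi(h,P)\ge\Lambda_\Xi(g,P)-\zeta$. Averaging over $g$ proves (A3) with $\delta=(1-\rho)\sqrt{2L}+O(1/L)$, which is $O(L^{-c})$ by (2). □

The number of iterations in Algorithm 1 is moderate. Theorems 3.2 and 4.6 therefore give expected energy error $O(L^{-c})$ on normalized instances in a moderate multiple of $k$ operations. Appendix A.5 completes the proof of Theorem 3.1.

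## 5 Conclusion and limitations

For a Gaussian source and quadratic cost, any fixed additive accuracy relative to the target radius is attainable in almost-linear time. No condition on separation, smallest mass or Hessian eigenvalues is needed.

The factor $k^{o(1)}$ decays slowly in the exponent, and we make no claim of practical speed. The accuracy stops short of $R_Y/\sqrt{\log k}$, so the result does not replace $O(1/T)$ guarantees for a fixed problem. We do not prove that the exact Laguerre cells of the returned potential have nearly correct masses. The marginal guarantee concerns the returned pairs. Finally, the proof uses Gaussian structure and does not cover the compactly supported sources of Anonymous (2026).

## A Complete proofs

### A.1 Bounded potentials and the SGD example

**Lemma A.1.** *Suppose $\|y_j\|\le1/2$, with arbitrary masses. Define*
$$\operatorname{clip}(h)_j=\max\{h_j-\max_ih_i,\,-2\sqrt L\}.$$
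*Then $E(\operatorname{clip}h)\le E(h)+1/k$.*

*Proof.* Shift $h$ so that its largest coordinate is $h_i=0$. Clipping does not decrease $\sum_j\nu_jh_j$. It increases $\phi_h(x)$ by at most $\sum_j(\langle x,y_j-y_i\rangle-2\sqrt L)_+$. The Gaussian mean of this sum is at most $ke^{-2L}$. □

*Proof of Proposition 2.2.* Take $k/2$ orthonormal targets and $k/2$ distinct unit vectors in a plane orthogonal to them. The potential equal to $-\sqrt{2L}$ on the first half and zero on the second shows that $E^*\le\frac12\sqrt{2L}+O(1)$.

Suppose $h$ vanishes on $3k/4$ coordinates. At least $k/4$ of them lie in each half. Let $\Phi=\int\phi_h\,d\mu$, and let $m_n$ be the expected maximum of $n$ independent standard normals. Three lower bounds hold:

- $\Phi\ge m_{k/4}$, using the zero coordinates in the first half.
- $\Phi\ge m_{k/2}+h'$, where $h'$ is the mean of $h$ on the first half. This follows from convexity and permutation symmetry.
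- $\Phi\ge h''$, where $h''$ is the mean of $h$ on the second half after removing $k/4$ zero coordinates.

Averaging with weights $\frac14,\frac12,\frac14$ gives
$$E(h)\ge\tfrac14m_{k/4}+\tfrac12m_{k/2}=(\tfrac34-o(1))\sqrt{2L}.\qquad\square$$

### A.2 Proof of Lemma 4.2

Write $V_\ell=-\log p^A_{j,\ell}$. This function is smooth, nonnegative and Lipschitz. It is convex by Prékopa's theorem.

**A Hessian bound.** Fix $z$. Let $m$ be the probability measure proportional to $s_j^A(z+\sqrt{\tau_\ell}\,x)\,\mu(dx)$, and let $\Sigma$ be its covariance. Differentiating the Gaussian kernel gives $\tau_\ell\nabla^2V_\ell(z)=I-\Sigma$. By convexity, the eigenvalues $\lambda_i$ of $\Sigma$ lie in $(0,1]$.

Since $s_j^A\le1$, and Gaussians maximize entropy for a given covariance,
$$V_\ell(z)\ge\mathrm{KL}(m\|\mu)\ge\frac12\sum_i(\lambda_i-1-\log\lambda_i)\ge\frac14\|\tau_\ell\nabla^2V_\ell(z)\|_F^2.\tag{8}$$

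**One step.** Put $f(x)=V_\ell(z+\sigma_\ell x)$ and $\kappa=\sigma_\ell^2/\tau_\ell=\eta/(1-\eta)$. By (8), $\|\nabla^2f\|_F^2\le4\kappa^2f$.

Let $u$ minimize $\mathcal J(u)=\frac12\|u\|^2+\mathbb Ef(u+G)$, so that $u=-\mathbb E\nabla f(u+G)$. The measure $m'=e^{V_{\ell-1}(z)-f}\mu$ has mass one. The log-Sobolev inequality for $m'$, followed by Poincaré's inequality for each coordinate of $\nabla f$, gives
$$\begin{aligned}\mathcal J(u)-V_{\ell-1}(z)=\mathrm{KL}(N(u,I)\|m')&\le\tfrac12\mathbb E\|u+\nabla f(u+G)\|^2\\&\le\tfrac12\mathbb E\|\nabla^2f(u+G)\|_F^2\le2\kappa^2\mathcal J(u).\end{aligned}$$
Thus $\min\mathcal J\le\vartheta V_{\ell-1}(z)$, where $\vartheta=(1-2\kappa^2)^{-1}$.

By (7), $U_r\le V_r+\frac12$. Backward induction in (4) now gives $U_\ell\le\vartheta^{r-\ell}V_\ell+\frac12$. Finally, $\vartheta^r=1+O(\eta\log L)$. □

### A.3 Proof of Lemma 4.3

**Construction.** Take independent standard Gaussian vectors $Z_{a,i}$, for $a,i\ge1$, generated when first needed. A codeword is a nonempty finite sequence $\mathbf i=(i_1,\dots,i_m)$ of positive integers. Define
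$$G_{\mathbf i}=\frac1{\sqrt m}\sum_{a=1}^mZ_{a,i_a},\qquad w(\mathbf i)=\prod_{a=1}^m\frac\eta4\,i_a^{-1-\eta}.$$
Since $\sum_i\frac\eta4i^{-1-\eta}\le\frac12$, the weights sum to at most one.

For $u=0$, select $(1)$. Otherwise let $m=\lceil\eta^2\|u\|^2\rceil$ and $\lambda=\|u\|/\sqrt m\le1/\eta$. Independently for each $a\le m$, draw $t\sim N(\lambda,1)$ and an independent unit exponential $\mathsf e$, and put $\theta=t-\mathsf e/\lambda$. Let $i_a$ be the first index with $\langle Z_{a,i_a},u/\|u\|\rangle\ge\theta$.

**Distribution.** Let $\varphi$ be the standard normal density and $\overline\Phi$ its upper tail. The joint density of $(t,\theta)$ is
$$\lambda e^{\lambda\theta-\lambda^2/2}\,\varphi(t)\,\mathbf 1\{t\ge\theta\}.\tag{9}$$
Given $\theta$, both $t$ and the component of $Z_{a,i_a}$ along $u$ are standard normals conditioned to exceed $\theta$. That component therefore has law $N(\lambda,1)$. The orthogonal components are unaffected by the selection. Hence $Z_{a,i_a}\sim N(u/\sqrt m,I)$ and $G_{\mathbf i}\sim N(u,I)$.

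**Weight.** Given $\theta$, the index $i_a$ is geometric with mean $1/\overline\Phi(\theta)$. Since $\overline\Phi(\theta)\ge\overline\Phi(t)\ge\varphi(|t|+1)$,
$$\mathbb E\log i_a\le\tfrac12(\lambda+2)^2+1\le(1+\eta)\lambda^2/2+C/\eta.$$
Summing over $a$ and using $m\le1+\eta^2\|u\|^2$ proves the weight bound.

**Time.** The exceptional event is that some threshold exceeds $\lambda+3\sqrt L$. Its probability is at most $mk^{-9/2}\le k^{-4}$. By (9),
$$\mathbb E\big[i_a\mathbf 1\{\theta\le\lambda+3\sqrt L\}\big]=e^{\lambda^2/2+3\lambda\sqrt L}.$$
This is moderate because $\lambda\le L^\alpha$ and $\alpha<1/4$. Both $m$ and $d$ are polynomial in $L$. □

### A.4 Proof of Lemma 4.4

In a terminal call, the values $q_j$ within a group sum to the weight of its address. Distinct addresses of the same length have total weight at most one. Thus $\sum_jq_j\le1$, and averaging preserves this. All slopes $b_j$, and hence all drifts, have norm at most $\beta$.

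Fix $j$ and drop it from the notation. Consider a call at level $\ell$ and position $z$, with preceding history $\mathcal F$. We claim that, for every $\mathcal F$-measurable $z'$,
$$\mathbb E[a+\langle b,z'-z\rangle\mid\mathcal F]\le U_\ell(z')+(r-\ell)/r.\tag{10}$$

At level $r$, the expression $a+\langle b,z'-z\rangle$ is a tangent of the convex function $-\log s_j^{A'}$. That function is at most $U_r$, which proves (10).

Let $\ell<r$ and $\sigma=\sigma_{\ell+1}$. Let $u'$ attain the minimum defining $U_\ell(z')$. In round $t$, write the selected vector as $u_t+\xi_t$. By Lemma 4.3, $\xi_t$ is standard Gaussian given the history before that round. The point $z'+\sigma(u'+\xi_t)$ is determined before the inner call begins, so the induction hypothesis applies to it. The noise cancels in the difference of positions, leaving
$$\mathbb E\big[a_t+\langle b_t,z'-z\rangle+\sigma\langle b_t,u'-u_t\rangle\mid\mathcal F\big]\le\mathbb E_G\,U_{\ell+1}\big(z'+\sigma(u'+G)\big)+\frac{r-\ell-1}r.\tag{11}$$

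Put $o_t=-\sigma b_t$. The vector $u_{t+1}$ is the mean of $o_1,\dots,o_t$, so the updating formula for a sample variance gives
$$\sum_t\|u_t-o_t\|^2-\min_u\sum_t\|u-o_t\|^2=\sum_t\frac{\|u_t-o_t\|^2}t\le4\beta^2(1+\log N).$$
Expanding the squares, we obtain, for every realization,
$$\frac1N\sum_t\Big(\tfrac12\|u_t\|^2+\sigma\langle b_t,u_t-u'\rangle\Big)\le\tfrac12\|u'\|^2+\frac{2\beta^2(1+\log N)}N\le\tfrac12\|u'\|^2+\frac1r.$$
Adding this to the average of (11) proves (10). Taking $z'=z$ proves the lemma. □

### A.5 Proof of Theorem 3.1

Rescale so that $R_Y=1/4$. For bounded $k$, the zero potential, independent samples and the estimate $\widehat{\mathrm{OT}}=\frac12(d+\sum_j\nu_j\|y_j\|^2)$ suffice after enlarging $C$. Assume from now on that $k$ is large.

**Repairing marginals.** We use two observations.

(R1) A measure whose marginals are within $\theta$ of $\mu$ and $\nu$ in total variation is within $O(\theta)$ of a coupling. To obtain one, scale the measure down until both marginals are dominated, then add the normalized product of the deficits (Altschuler et al., 2017).

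(R2) Suppose $\|y_j\|\le1/2$, and two measures at distance $\theta$ have source marginals at most $k\mu$. Then their correlations differ by $O(\theta\sqrt L+1/k)$. Indeed, truncating $\langle x,y_j\rangle$ to $[-3\sqrt L,3\sqrt L]$ changes either integral by at most $2k^2\cdot k^{-9/2}$.

**Pairs for a normalized instance.** Theorems 3.2 and 4.6 give $\mathbb E[e_1+e_2]=O(1/L)$. The source marginal of $\mathbb E\widehat\pi$ is $f\mu$ with $0\le f\le M$. The projection of $f-1$ onto $\mathcal P$ has norm at most $\mathbb Ee_2$. Thus
$$\|Q_\rho f-1\|_{L^2(\mu)}\le\mathbb Ee_2+M\rho^D=O(1/L).$$

Let $\pi_1$ be obtained from $\mathbb E\widehat\pi$ by replacing $x$ with $\rho x+\sqrt{1-\rho^2}\,G$. Its source density is $Q_\rho f\le M\le k$, and both marginal errors are $O(1/L)$. Its correlation is $\rho\,\mathbb E\operatorname{Cor}(\widehat\pi)\ge E^*-O(L^{-c})$. By (R1) and (R2), $\pi_1$ is within $O(1/L)$ of a coupling with correlation at least $E^*-O(L^{-c})$.

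For each $j$, draw $x_j$ from $\widehat\pi$ conditioned on label $j$, taking $x_j=0$ if that label has no mass. Output $\xi_j=\rho x_j+\sqrt{1-\rho^2}\,G_j$ with fresh Gaussians $G_j$. For uniform $J$, the law of $(\xi_J,J)$ is within $\mathbb Ee_1$ of $\pi_1$. This proves part 3 for normalized instances.

**Reducing the dimension.** Now take a general instance. Put $d'=\lceil L^5\rceil$, draw a standard Gaussian matrix $\Gamma\in\mathbb R^{d'\times d}$, and set $\tilde y_j=\Gamma y_j/\sqrt{d'}$. By the Johnson–Lindenstrauss estimate, there is an event $\mathcal G$ of probability at least $1-1/k$ on which all squared norms and squared pairwise distances change by $O(L^{-2})$. If some $\|\tilde y_j\|>1/2$, use $h=0$ and independent samples. This does not occur on $\mathcal G$.

We use the following theorem of Chatterjee (2005). If Gaussian vectors $Z,Z'\in\mathbb R^k$ have equal means and
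$$|\mathbb E(Z_i-Z_j)^2-\mathbb E(Z'_i-Z'_j)^2|\le\theta\quad\text{for all }i,j,$$
then $|\mathbb E\max_iZ_i-\mathbb E\max_iZ_i'|\le\sqrt{\theta\log k}$. On $\mathcal G$, projection therefore changes $E(h)$ by $O(L^{-1/2})$, uniformly in $h$.

**Equalizing the masses.** Choose a power of two $k'\in[kL,2kL)$ and integers $m_j\ge\lceil(k'-k)\nu_j\rceil$ summing to $k'$. The masses $\nu'_j=m_j/k'$ satisfy $\|\nu'-\nu\|_1\le2/L$. Repeating $\tilde y_j$ exactly $m_j$ times gives a normalized instance with $k'$ targets, where $\log k'\le2L$. Its optimal energy is that of $(\tilde y,\nu')$. Run Algorithm 1 on it.

**Potential and cost.** Give target $j$ the largest coordinate of $\bar g$ among its copies. This leaves the envelope unchanged and does not increase the energy. Then clip as in Lemma A.1 to obtain $h$.

On $\mathcal G$, the energies of $(y,\nu)$ and $(\tilde y,\nu')$ differ by $O(L^{-1/2})$ throughout $[-2\sqrt L,0]^k$. By Lemma A.1, so do their infima. Off $\mathcal G$, every clipped potential has error $O(\sqrt L)$. This proves part 1.

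Estimate $E(h)$ from $\lceil L\rceil$ fresh source samples. By Poincaré's inequality, the standard error is $O(L^{-1/2})$. Substituting this estimate for $E^*$ in (1) proves part 2.

**Lifting the pairs.** For each $j$, let $\xi$ be the vector paired with a uniformly chosen copy of $j$, and return $X_j=\Gamma^\top\xi/\|\xi\|$.

First take $J\sim\nu'$. Conditionally on $\Gamma$, replace the law of $(\xi,J)$ by the nearby exact coupling constructed above. Off $\mathcal G$, use the independent coupling. This changes the joint law by $O(1/L)$ and makes $\xi$ a standard Gaussian independent of $\Gamma$. Consequently $X=\Gamma^\top\xi/\|\xi\|$ is exactly standard Gaussian in $\mathbb R^d$, and
$$\langle X,y_J\rangle=\frac{\sqrt{d'}}{\|\xi\|}\langle\xi,\tilde y_J\rangle .$$
On $\mathcal G$, Cauchy–Schwarz shows that the prefactor changes the expectation by $O(\sqrt{L/d'})$. Off $\mathcal G$, the conditional expectation is zero. We obtain a coupling of $\mu$ and $\nu'$ with correlation at least $E^*-O(L^{-c})$.

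Drawing $J$ from $\nu$ instead changes the output law by $O(1/L)$. A last application of (R1) and (R2) proves part 3.

Projection, lifting and the cost estimate take $O(kdL^5)$ operations. All other steps take a moderate multiple of $k$ operations. □
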